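# Learning with Deleted Features: A Greedy Proof of the Polynomial Approximation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** A linear classifier that must withstand adversarial feature deletion can be trained with a linear program that has exponentially many constraints. Dekel, Shamir and Xiao proved that a polynomial-size program approximates this one to within the regularization constant, and that it is exact for binary feature values and an integer deletion budget. We give a short, self-contained proof of their theorem. A single greedy pass over the features supplies all the auxiliary variables of the polynomial program, so that no duality theorem, fractional relaxation or rounding step is needed. An example shows that the approximation bound is tight and that exactness can fail for a fractional budget. We also prove a slightly stronger form of their generalization bound without PAC-Bayesian theory.

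**Keywords** feature deletion · linear programming · greedy algorithm · margin bounds

## 1 Introduction

A classifier does not always get to see all the features it was trained on. The author of a spam message, for example, can leave out the words that would give it away. Dekel, Shamir and Xiao [8] model this situation by giving each feature a value and allowing an adversary to delete any set of features whose total value fits within a budget. Their learning problem is a linear program with a constraint for each example and each possible deletion. Their main theorem, Theorem 1 of [8], shows that a program of polynomial size can be solved in its place.

The proof in [8] passes through three auxiliary problems: an integer program describing the adversary, its fractional relaxation, and the dual of that relaxation. Each of the three claims of the theorem invokes strong duality. An exchange argument with several cases, given in an appendix, shows that the relaxation has an optimum with at most one fractional coordinate, and this coordinate is then rounded.

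In this paper, we show that all of these steps can be omitted. We let the adversary delete features greedily until it meets one that it cannot afford. That feature determines a feasible point of the polynomial program, and the extra loss at this point is proportional to the unspent budget. The unspent budget is zero in the binary case, and it is always less than the value of the feature that stopped the adversary. These two observations give exactness and the approximation bound. We never need to know that the adversary's choice, or the point built from it, is optimal for any problem.

The other central result of [8] is a generalization bound, derived there from the PAC-Bayesian theorem. We obtain it from a union bound over a grid, which also removes a $\ln m$ term, where $m$ is the sample size.

The rest of this section reviews earlier work. Sec. 2.1 defines the model, Sec. 2.2 proves the approximation theorem, and Sec. 2.3 proves the generalization bound. Sec. 3 is a brief discussion, and Appendix A contains the tightness example.

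### 1.1 Related Work

The model and both theorems are due to [8], which extends [7]. We know of no later proof of either theorem. The polynomial program was inspired by the compact formulations of Carr and Lancia [4], and the closest earlier learning algorithm is that of Globerson and Roweis [9]. The usual way to justify such a program is to combine strong duality with the structure of the optimal solutions of a relaxation. This is the approach of Bertsimas and Sim [3] in robust optimization, and a recent instance, based on total unimodularity, appears in [2]. A closely related formula for the sum of the $k$ largest of $n$ numbers is used in [13].

The ingredients of our proof are classical. Ordering items by ratio and stopping at a critical item is Dantzig's rule for the continuous knapsack problem [6]. The use of the critical ratio as a Lagrange multiplier is also well known [11, Chapter 2]. Indeed, [8] orders features by the same ratio to simulate the adversary in its experiments. Our contribution is to use this rule as the entire proof. The proof in [8] could be shortened by quoting Dantzig's optimality theorem together with strong duality, but the argument below requires neither of them.

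For the generalization bound, [8] adapts the analysis of McAllester [12]. We keep the comparison of losses at nearby classifiers from [8, Lemma 2], and prove it again. We combine it with two standard devices: covering the class at half the margin, as in Bartlett [1], and a union bound over Chernoff's inequality [5], as in the Occam bounds surveyed by Langford [10].

## 2 Analysis of the Linear Programming Approach

We write $[n]=\{1,\dots,n\}$ and use bold letters for vectors.

### 2.1 The Deletion Model

Let $S=\{(\mathbf x_i,y_i)\}_{i=1}^m$ be a training set in $\mathbb R^n\times\{\pm1\}$. Feature $j$ has a value $v_j\ge0$, and $V(J)=\sum_{j\in J}v_j$. The adversary has a budget $N$ with $0\le N<V([n])$, and we put $P=V([n])-N$. A set $J\subseteq[n]$ of surviving features is *admissible* if $V([n]\setminus J)\le N$, or equivalently if $V(J)\ge P$.

Given $C>0$, the *exponential program* of [8] is

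$$
\begin{aligned}
\min_{\mathbf w,b,\boldsymbol\xi}\quad&\frac1m\sum_{i=1}^m\xi_i\\
\text{s.t.}\quad&y_i\Big(b+\sum_{j\in J}w_jx_{i,j}\Big)\ge\frac{V(J)}P-\xi_i\quad\text{for all $i$ and all admissible }J,\\
&\boldsymbol\xi\ge0,\qquad\|\mathbf w\|_\infty\le C .
\end{aligned}\tag{1}
$$

### 2.2 Accuracy of the Polynomial Program

The *polynomial program* of [8] has $O(mn)$ variables and constraints:

$$
\begin{aligned}
\min_{\mathbf w,b,\boldsymbol\xi,\boldsymbol\lambda,\boldsymbol\alpha}\quad&\frac1m\sum_{i=1}^m\xi_i\\
\text{s.t.}\quad&P\lambda_i-\sum_{j=1}^n\alpha_{i,j}+y_ib\ge-\xi_i\quad\text{for all }i,\\
&y_iw_jx_{i,j}-\frac{v_j}P\ge\lambda_iv_j-\alpha_{i,j}\quad\text{for all }i,j,\\
&\boldsymbol\xi,\boldsymbol\lambda,\boldsymbol\alpha\ge0,\qquad\|\mathbf w\|_\infty\le C .
\end{aligned}\tag{2}
$$

**Theorem 1** ([8, Theorem 1]) *Let $(\mathbf w^\star,b^\star,\boldsymbol\xi^\star,\boldsymbol\lambda^\star,\boldsymbol\alpha^\star)$ be optimal for Eq. (2).*

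*(a) The point $(\mathbf w^\star,b^\star,\boldsymbol\xi^\star)$ is feasible for Eq. (1). Hence the value of Eq. (2) is at least that of Eq. (1).*

*(b) If every $v_j$ is $0$ or $1$ and $N$ is an integer, then this point is optimal for Eq. (1).*

*(c) For arbitrary feature values, if $\|\mathbf x_i\|_\infty\le1$ for all $i$, then the values of the two programs differ by at most $C$.*

In [8], the integrality of $N$ is assumed in Lemma 1(c), on which claim (b) rests, but it is not repeated in the statement of the theorem. Appendix A shows that (b) is false without it. The norm in claim (c) is left unspecified in [8]. Our hypothesis is the weakest among the $L_p$ norms, so it covers all of them.

The following lemma describes the greedy adversary.

**Lemma 1** *For any real numbers $c_1,\dots,c_n$, there are an admissible set $J$ and a number $\lambda\ge0$ such that*

$$
c_j\le\lambda v_j\ \text{ for } j\in J,\qquad c_j\ge\lambda v_j\ \text{ for } j\notin J,\tag{3}
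$$

*and either $\lambda=0$, or some $k$ satisfies $\lambda v_k=c_k$ and $V(J)-P<v_k$.*

*Proof* Delete the features with $c_j>0$ one at a time, in nondecreasing order of $v_j/c_j$. Stop just before the first deletion that would exceed the budget, and let $J$ be the admissible set that remains.

If all of these features are deleted, then $J=\{j:c_j\le0\}$ and we take $\lambda=0$. Otherwise we stop at a feature $k$ with $v_k>V(J)-P\ge0$, and we take $\lambda=c_k/v_k>0$. A deleted feature has $c_j>0$ and $v_j/c_j\le1/\lambda$. A surviving feature has $c_j\le0$ or $v_j/c_j\ge1/\lambda$. This is Eq. (3). □

*Proof of Theorem 1* Once $(\mathbf w,b)$ is fixed, the constraints of different examples share no variables. We therefore consider one example and drop the index $i$. Put

$$
c_j=yw_jx_j-\frac{v_j}P,\qquad c(J)=\sum_{j\in J}c_j .
$$

Eq. (1) requires that $yb+c(J)\ge-\xi$ for every admissible $J$. Eq. (2) requires that $yb+P\lambda-\sum_j\alpha_j\ge-\xi$, where $\lambda\ge0$ and $\alpha_j\ge\max\{0,\lambda v_j-c_j\}$.

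For any such $\lambda$ and $\boldsymbol\alpha$, and any admissible $J$,

$$
c(J)\ \ge\ \lambda V(J)-\sum_{j\in J}\alpha_j\ \ge\ P\lambda-\sum_{j=1}^n\alpha_j .
$$

This proves (a).

Conversely, start from any feasible point of Eq. (1), and take $J$ and $\lambda$ from Lemma 1. Set $\alpha_j=\lambda v_j-c_j$ for $j\in J$, and $\alpha_j=0$ for $j\notin J$. By Eq. (3), $\alpha_j=\max\{0,\lambda v_j-c_j\}$ for every $j$. Moreover,

$$
yb+P\lambda-\sum_{j=1}^n\alpha_j\ =\ yb+c(J)-\Delta\ \ge\ -(\xi+\Delta),\qquad\text{where }\ \Delta=\lambda\big(V(J)-P\big)\ge0 .
$$

Raising the slack of each example by its own $\Delta$ thus gives a feasible point of Eq. (2). If $\lambda=0$, then $\Delta=0$. Otherwise, with $k$ as in the lemma:

- Under the hypothesis of (b), $V(J)-P$ is an integer in $[0,1)$, so $\Delta=0$.
- Under the hypothesis of (c), $\Delta<\lambda v_k=c_k\le|w_kx_k|\le C$.

Averaging over the examples, the value of Eq. (2) is at most that of Eq. (1) in case (b), and exceeds it by at most $C$ in case (c). Together with (a), this proves both claims. □

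### 2.3 Generalization Bounds

As in [8], we now take $b=0$ and $v_j>0$ for all $j$. The sample $S$ is drawn i.i.d. from a distribution $\mathcal D$ under which $\|\mathbf x\|_\infty\le1$ almost surely. Define $\ell_\gamma(\mathbf w;\mathbf x,y)$ to be $1$ if some admissible $J$ satisfies

$$
y\sum_{j\in J}w_jx_j<\frac{\gamma V(J)}P,
$$

and $0$ otherwise. Let $\ell_\gamma(\mathbf w;S)$ be the average of this loss over $S$, and let $\mathrm{KL}(q\|p)$ be the relative entropy between Bernoulli distributions with means $q$ and $p$.

**Theorem 2** *Fix $\gamma\ge0$, $\kappa>0$ and $\delta\in(0,1)$, and put*

$$
K=\prod_{j=1}^n\left(\left\lfloor\frac{2PC}{\kappa v_j}\right\rfloor+1\right),\qquad r=\frac{\ln(K/\delta)}m .
$$

*With probability at least $1-\delta$, every $\mathbf w$ with $\|\mathbf w\|_\infty\le C$ satisfies*

$$
\mathbb E[\ell_\gamma(\mathbf w;\mathbf x,y)]\ \le\ \sup\{\epsilon\in[0,1]:\mathrm{KL}(q\|\epsilon)\le r\}\ \le\ q+\sqrt{2qr}+2r,
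$$

*where $q=\ell_{\gamma+\kappa}(\mathbf w;S)$.*

Theorem 2 of [8] is the same statement with $r$ replaced by

$$
\frac1{m-1}\left(\ln\frac m\delta+\sum_{j=1}^n\ln\max\left\{\frac{4PC}{\kappa v_j},1\right\}\right).
$$

This quantity is at least $r$, because $\lfloor t\rfloor+1\le\max\{2t,1\}$ for $t>0$. The statement above therefore implies theirs.

Differentiating in $p$ shows that, for $0\le q<p\le1$,

$$
\mathrm{KL}(q\|p)=\int_q^p\frac{t-q}{t(1-t)}\,dt\ \ge\ \frac{(p-q)^2}{2p}.\tag{4}
$$

The integral also shows that $\mathrm{KL}(q\|p)$ grows when $q$ is lowered or $p$ is raised. The only probabilistic tool we need is Chernoff's inequality, whose proof we include.

**Lemma 2** *Let $\hat p$ be the average of $m$ independent Bernoulli variables with mean $p$. For $r>0$, the event that $\hat p<p$ and $\mathrm{KL}(\hat p\|p)>r$ has probability at most $e^{-mr}$.*

*Proof* We may assume that the event has positive probability, so that $0<p<1$. Let $a<p$ be the largest value that $\hat p$ takes on it. Consider a binary sequence with $s\le am$ ones. The ratio of its probability under mean $p$ to its probability under mean $a$ is

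$$
\Big(\frac pa\Big)^{s}\Big(\frac{1-p}{1-a}\Big)^{m-s},
$$

where the first factor is $1$ if $s=0$. This ratio increases with $s$ and equals $e^{-m\mathrm{KL}(a\|p)}<e^{-mr}$ at $s=am$. Summing over these sequences gives $\Pr(\hat p\le a)\le e^{-mr}$. □

*Proof of Theorem 2* Cut the $j$th side of $[-C,C]^n$ into $\lfloor2PC/(\kappa v_j)\rfloor+1$ equal intervals. This divides the cube into $K$ cells. If $\mathbf w$ lies in the cell with center $\mathbf u$, then $|w_j-u_j|<\kappa v_j/(2P)$ for all $j$. Admissible sets are nonempty, so each of them satisfies

$$
\Big|\sum_{j\in J}(w_j-u_j)x_j\Big|<\frac{\kappa V(J)}{2P}.\tag{5}
$$

Consequently,

$$
\ell_\gamma(\mathbf w;\mathbf x,y)\ \le\ \ell_{\gamma+\kappa/2}(\mathbf u;\mathbf x,y)\ \le\ \ell_{\gamma+\kappa}(\mathbf w;\mathbf x,y).\tag{6}
$$

Let $p_{\mathbf u}$ be the expectation of the middle term, and let $\hat p_{\mathbf u}$ be its sample average. By Lemma 2 and the union bound, with probability at least $1-Ke^{-mr}=1-\delta$, every center with $\hat p_{\mathbf u}<p_{\mathbf u}$ satisfies $\mathrm{KL}(\hat p_{\mathbf u}\|p_{\mathbf u})\le r$.

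Assume this event. Take any $\mathbf w$ in the cube, let $\mathbf u$ be the center of its cell, and put $p=\mathbb E[\ell_\gamma(\mathbf w;\mathbf x,y)]$. If $p\le q$, the first inequality of the theorem holds because $\mathrm{KL}(q\|q)=0$. Otherwise Eq. (6) gives $\hat p_{\mathbf u}\le q<p\le p_{\mathbf u}$, and hence

$$
\mathrm{KL}(q\|p)\le\mathrm{KL}(\hat p_{\mathbf u}\|p_{\mathbf u})\le r .
$$

So the first inequality holds in this case too.

For the second inequality, suppose that $d>0$ and $\mathrm{KL}(q\|q+d)\le r$. Eq. (4) gives $d^2\le2r(q+d)$, and therefore $d\le r+\sqrt{r^2+2qr}\le\sqrt{2qr}+2r$. □

Since Eq. (5) is strict, the first inequality in Eq. (6) remains true if the loss on its left also counts ties as errors. With $\gamma=0$, the same bound therefore applies to the risk, that is, to the probability that some admissible $J$ has $y\sum_{j\in J}w_jx_j\le0$. This recovers [8, Corollary 1].

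## 3 Discussion

Our proof of Theorem 1 reduces the comparison of the two programs to one quantity, $\Delta=\lambda(V(J)-P)$. This is the unspent budget of the greedy adversary, multiplied by the ratio at which it stopped. The proof is constructive, and finds the auxiliary variables of an example with one sort of its features.

The proof also shows how to restore exactness when the feature values are binary and $N$ is fractional. The admissible sets are then exactly those with $V(J)\ge\lceil P\rceil$. Replace the term $P\lambda_i$ in Eq. (2) by $\lceil P\rceil\lambda_i$, and leave the terms $v_j/P$ unchanged. The argument of Sec. 2.2, applied to the same numbers $c_j$ with budget $\lfloor N\rfloor$, proves (a) and gives $\Delta=0$. The modified program is thus an exact reformulation of Eq. (1) for every budget.

## References

1. P.L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Transactions on Information Theory*, 44(2):525–536, 1998.
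2. Y. Beck, C. Büsing, and I. Ljubić. Exact methods for solving k-delete recoverable robust 0-1 problems under budgeted uncertainty. arXiv:2609.29478, 2026.
3. D. Bertsimas and M. Sim. The price of robustness. *Operations Research*, 52(1):35–53, 2004.
4. R.D. Carr and G. Lancia. Compact vs. exponential-size LP relaxations. Technical Report SAND2000-2170, Sandia National Laboratories, 2000.
5. H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.
6. G.B. Dantzig. Discrete-variable extremum problems. *Operations Research*, 5(2):266–288, 1957.
7. O. Dekel and O. Shamir. Learning to classify with missing and corrupted features. In *Proceedings of the 25th International Conference on Machine Learning*, 2008.
8. O. Dekel, O. Shamir, and L. Xiao. Learning to classify with missing and corrupted features. *Machine Learning*, 2010. doi:10.1007/s10994-009-5124-8. Statements and numbering refer to the authors' manuscript.
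9. A. Globerson and S. Roweis. Nightmare at test time: robust learning by feature deletion. In *Proceedings of the 23rd International Conference on Machine Learning*, pages 353–360, 2006.
10. J. Langford. Tutorial on practical prediction theory for classification. *Journal of Machine Learning Research*, 6:273–306, 2005.
11. S. Martello and P. Toth. *Knapsack Problems: Algorithms and Computer Implementations*. Wiley, 1990.
12. D.A. McAllester. Simplified PAC-Bayesian margin bounds. In *Proceedings of the 16th Annual Conference on Computational Learning Theory*, pages 203–215, 2003.
13. W. Ogryczak and A. Tamir. Minimizing the sum of the k largest functions in linear time. *Information Processing Letters*, 85(3):117–122, 2003.

## A Tightness of Theorem 1

Let $n\ge2$, $0<N<1$ and $C\le1$, and set every $v_j$ to $1$. Then $P=n-N$, and the only admissible set is $[n]$. Take the two examples $(\mathbf e_1,+1)$ and $(-\mathbf e_1,-1)$, where $\mathbf e_1$ is the first unit vector. For both of them, $c_1=w_1-1/P$ and $c_j=-1/P$ for $j\ge2$.

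The point $\mathbf w=C\mathbf e_1$, $b=0$, $\xi_1=\xi_2=n/P-C$ is feasible for Eq. (1). The value of Eq. (1) is therefore at most $n/P-C=1+N/P-C$.

On the other hand, $P=(1-N)+(n-1)$, so any feasible point of Eq. (2) satisfies

$$
\begin{aligned}
-\xi_i-y_ib\ &\le\ P\lambda_i-\sum_{j=1}^n\alpha_{i,j}\ \le\ (1-N)(\lambda_i-\alpha_{i,1})+\sum_{j=2}^n(\lambda_i-\alpha_{i,j})\\
&\le\ (1-N)c_1+\sum_{j=2}^nc_j\ =\ (1-N)w_1-1\ \le\ (1-N)C-1 .
\end{aligned}
$$

Averaging over the two examples cancels $b$, so the value of Eq. (2) is at least $1-(1-N)C$. The two values thus differ by at least

$$
N\left(C-\frac1P\right).
$$

For $n=2$, $N=1/2$ and $C=1$, this lower bound is $1/6$. Hence claim (b) fails if $N$ is allowed to be fractional.

As $N\to1$ and $n\to\infty$, the lower bound tends to $C$. Hence the constant in claim (c) cannot be lowered for any $C\le1$. Doubling $N$ and all the $v_j$ leaves the values of both programs unchanged, so the same conclusion holds for non-binary feature values.
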